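# Converse duality for Wolfe and Mond-Weir type vector duals in ordered Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when converse duality holds for Wolfe and Mond-Weir type vector duals whose values lie in a Banach space, ordered by a closed cone that admits a strictly positive continuous functional. For a normal cone, the classical vector Wolfe dual has this property for all convex problems with closed image set if and only if the space is reflexive, the direction used in the dual objective is interior to the cone, and the dual cone has interior points. The Wolfe dual with variable direction and the Mond-Weir dual fail it in every dimension greater than one. We show that adding the Mond-Weir sign constraint to the Wolfe dual with variable direction restores converse duality, for all convex problems satisfying an order completeness hypothesis, if and only if the cone is generating. No constraint qualification, strict convexity or second order condition is needed. For differentiable inf-compact problems we also obtain a version without convexity.

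**Keywords.** converse duality, Wolfe duality, Mond-Weir duality, vector duality, ordered Banach spaces

**AMS subject classification (2020).** 49N15, 90C29, 90C48, 46B40

## 1 Introduction and preliminaries

A converse duality theorem guarantees that solving the dual problem solves the primal one. For the scalar Wolfe dual the classical results of this kind assume a nonsingular Hessian or strict convexity [11, 13]. The versions known to us for the vector Wolfe and Mond-Weir duals are finite-dimensional and rest on hypotheses of the same type (see, for instance, [15, 16]). In general spaces converse duality is available for duals of another kind, whose objective value is a free variable restricted by a scalar relation [4, 12]; Wolfe and Mond-Weir type duals of that kind were introduced in [10].

Boţ and Grad [3] placed the classical vector duals in a perturbation framework which allows infinite-dimensional image spaces. They proved weak and strong duality and left converse duality open. We answer their question for Banach image and perturbation spaces. The answer depends on the ordering cone $K$ of the image space $V$.

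- Let $K$ be normal and consider the Wolfe dual with a fixed direction $r$. Its efficient solutions with weight $v^*$ yield primal solutions, for all convex problems with closed image set, if and only if $r\in\operatorname{int}K$ and $v^*\in\operatorname{int}K^*$ (Theorem 6). No infinite-dimensional Banach lattice contains such a pair.
- For the Wolfe dual with variable direction, and for the Mond-Weir dual, converse duality fails whenever $\dim V\geq 2$ (Theorem 7).
- A combination of these two duals, which we call the *signed Wolfe dual*, satisfies converse duality for all convex lower complete problems if and only if $K-K=V$ (Theorems 2 and 5). Lower completeness follows from the usual weak compactness assumptions. The result applies to $V=L^p[0,1]$ and $V=C[0,1]$, where all three earlier duals fail.

The negative statements already hold for linear objectives on compact convex sets, with one affine constraint satisfying the Slater condition.

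The main difficulty in the positive result is to support a convex set, in the absence of compactness, by a *strictly positive* functional at a point whose position in the order is controlled. Small perturbations in norm destroy strict positivity when $K^*$ has empty interior. We use a one-sided version of the cone and drop arguments of Bishop and Phelps [2] and Daneš [7]. Our completeness hypothesis is modelled on those of vector variational principles [9], and the nonconvex statement (Theorem 4) uses a penalty argument in the spirit of [14]. The signed dual differs from the mixed type duals of [17], which distribute the constraints between the objective and the sign conditions: here the same term plays both roles.

Throughout, $X$ is a separated locally convex space, $Y$ and $V$ are real Banach spaces, and $K\subseteq V$ is a closed convex pointed cone with $K\neq\{0\}$. We write $z\leqq_K z'$ if $z'-z\in K$, and $z\leq_K z'$ if in addition $z\neq z'$. The dual cone is $K^*$, and we assume that
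$$K^{*0}=\{v^*\in V^*:\langle v^*,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}$$
is nonempty, since otherwise all the duals below are infeasible. Interiors refer to the norm topologies. Thus $v^*\in\operatorname{int}K^*$ exactly when $\langle v^*,\cdot\rangle\geq c\|\cdot\|$ on $K$ for some $c>0$. The cone is *generating* if $K-K=V$, and *normal* if for some $c>0$ the relation $0\leqq_K k\leqq_K k'$ implies $\|k\|\leq c\|k'\|$.

As in [3], $V^\bullet=V\cup\{\infty_K\}$, where $\infty_K$ is a greatest element. For a function $f$ with values in $V^\bullet$ and $v^*\in K^*$, the function $(v^*f)$ equals $\langle v^*,f(\cdot)\rangle$ on $\operatorname{dom}f$ and $+\infty$ elsewhere. We call $f$ *$K$-convex*, respectively *$K$-epi-closed*, if $\operatorname{epi}_Kf=\{(x,z):z\in V,\ f(x)\leqq_K z\}$ is convex, respectively closed. The symbols $\partial$, $\delta_S$ and $N_S$ denote the convex subdifferential, the indicator function and the normal cone.

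When $K$ is generating we put
$$q(z)=\inf\{\|k\|:k\in K,\ z\leqq_K k\},\qquad z\in V.$$
This function is sublinear and increasing, vanishes exactly on $-K$, and satisfies $q(k)\leq\|k\|$ on $K$. It is Lipschitz continuous, because there is a $\gamma>0$ such that every $z\in V$ can be written as $k-k'$ with $k,k'\in K$ and $\|k\|\leq\gamma\|z\|$ (see [1]).

We also use the Brézis-Browder principle [5]. Suppose that every increasing sequence in a nonempty preordered set has an upper bound, and that $\Lambda$ is an increasing real function on the set, bounded above. Then there is an element $m$ such that $\Lambda(m')=\Lambda(m)$ for all $m'\succeq m$.

## 2 Converse duality for general Wolfe type duals via perturbations

Let $F:X\to V^\bullet$ be proper and let $\Phi:X\times Y\to V^\bullet$ satisfy $\Phi(\cdot,0)=F$. The primal problem is
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x).$$
A point $\bar x$ is *properly efficient* if it minimizes $(v^*F)$ for some $v^*\in K^{*0}$. The set of values of $F$ at such points is $\operatorname{PMin}(PVG)$. Put
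$$\mathcal B=\big\{(v^*,y^*,u,y)\in K^{*0}\times Y^*\times X\times Y:(0,y^*)\in\partial(v^*\Phi)(u,y)\big\},$$
$$\mathcal B^+=\big\{(v^*,y^*,u,y)\in\mathcal B:\langle y^*,y\rangle\leq0\big\},$$
and, for $r\in K\setminus\{0\}$,
$$h(v^*,y^*,u,y,r)=\Phi(u,y)-\frac{\langle y^*,y\rangle}{\langle v^*,r\rangle}\,r .$$
The duals introduced in [3] are
$$(DVG_W)\qquad \operatorname*{Max}_{(v^*,y^*,u,y)\in\mathcal B,\ r\in K\setminus\{0\}}h(v^*,y^*,u,y,r),$$
its restriction $(DVG_{W^r})$, in which $r$ is fixed and $\langle v^*,r\rangle=1$, and
$$(DVG_M)\qquad \operatorname*{Max}_{(v^*,y^*,u,0)\in\mathcal B}\Phi(u,0).$$
We add
$$(DVG_{MW})\qquad \operatorname*{Max}_{(v^*,y^*,u,y)\in\mathcal B^+}\Phi(u,y),$$
which for the Lagrange perturbation becomes the classical Mond-Weir dual, and the *signed Wolfe dual*
$$(DVG_S)\qquad \operatorname*{Max}_{(v^*,y^*,u,y)\in\mathcal B^+,\ r\in K\setminus\{0\}}h(v^*,y^*,u,y,r).$$
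A feasible point of a dual, with objective value $d$, is *efficient* if no feasible point has a value $d'$ with $d\leq_K d'$. The set of values at efficient points is denoted by $\operatorname{Max}(\cdot)$. We call $v^*$ the *weight* of the feasible point.

**Definition 1.** A dual feasible point is *realized* if its objective value belongs to $\operatorname{PMin}(PVG)$. *Converse duality* holds for a dual if each of its efficient solutions is realized.

All these problems can be read off the *image set*
$$G=\{(y,z)\in Y\times V:\ \Phi(x,y)\leqq_K z\text{ for some }x\in X\}.$$
It satisfies $G+(\{0\}\times K)=G$, and it is convex when $\Phi$ is $K$-convex.

**Lemma 1.** *Let $v^*\in K^{*0}$, $y^*\in Y^*$ and $\ell(y,z)=\langle v^*,z\rangle-\langle y^*,y\rangle$.*

*(a) The minimizers of $\ell$ on $G$ are exactly the points $(y,\Phi(u,y))$ with $(v^*,y^*,u,y)\in\mathcal B$.*

*(b) Let $d$ be the value of a feasible point, with multipliers $(v^*,y^*)$, of one of the five duals. Then $\langle v^*,d\rangle\leq(v^*F)(x)$ for all $x\in X$. If $F(\bar x)\leqq_K d$, then $F(\bar x)=d$, $(v^*,y^*,\bar x,0)\in\mathcal B$ and $\bar x$ is properly efficient.*

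**Proof.** (a) The inclusion defining $\mathcal B$ says that $(u,y)$ minimizes $(x,y')\mapsto(v^*\Phi)(x,y')-\langle y^*,y'\rangle$, that is, $(y,\Phi(u,y))$ minimizes $\ell$ on $G$. If $(y,z)$ is any minimizer and $\Phi(u,y)\leqq_K z$, the strict positivity of $v^*$ forces $\Phi(u,y)=z$.

(b) In each case $\langle v^*,d\rangle\leq\min_G\ell\leq(v^*F)(x)$ for all $x$. If $F(\bar x)\leqq_K d$, both inequalities are equalities at $\bar x$. The assertions follow from this and from $v^*\in K^{*0}$. □

In particular, weak duality holds for all five duals, and every value of $(DVG_M)$ lies in $\operatorname{Max}(DVG_M)$. Our hypothesis for the signed dual is the following.

**Definition 2.** The function $\Phi$ is *lower complete* if, whenever $(y_n,z_n)\in G$, $y_n\to y$ and $z_{n+1}\leqq_K z_n$ for all $n$, there is a $z\in V$ with $(y,z)\in G$ and $z\leqq_K z_n$ for all $n$.

**Proposition 1.** *Each of the following conditions implies that $\Phi$ is lower complete.*

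*(i) $\Phi$ is $K$-convex and $K$-epi-closed, and for every $z\in V$ and every bounded $B\subseteq Y$ the set $\{x:\Phi(x,y)\leqq_K z\text{ for some }y\in B\}$ is relatively weakly compact.*

*(ii) $G$ is closed, $\Phi$ has a lower bound in $V$, and every decreasing sequence in $K$ converges (as in $c_0$ and in $L^p$, $1\leq p<\infty$).*

*(iii) $G$ is closed and $(v^*\Phi)^*(0,y^*)<+\infty$ for some $v^*\in\operatorname{int}K^*$ and $y^*\in Y^*$.*

**Proof.** Take $(y_n,z_n)$ as in Definition 2. In case (i) choose $x_n$ with $\Phi(x_n,y_n)\leqq_K z_n$ and let $x$ be a weak cluster point of $(x_n)$. The weakly closed set $\operatorname{epi}_K\Phi$ contains $(x_n,y_n,z_m)$ for $n\geq m$, hence also $(x,y,z_m)$. Take $z=\Phi(x,y)$.

In the other two cases $(z_n)$ converges and we take its limit. This is clear under (ii). Under (iii) the sequence $\langle v^*,z_n\rangle$ is decreasing and bounded below, and $c\|z_m-z_n\|\leq\langle v^*,z_m-z_n\rangle$ for $n\geq m$. □

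The next theorem of the alternative is the core of the paper.

**Theorem 1.** *Let $K$ be generating and let $\Phi$ be $K$-convex and lower complete. Assume that $(v_0^*\Phi)^*(0,y_0^*)<+\infty$ for some $(v_0^*,y_0^*)\in K^{*0}\times Y^*$. Then for every $d\in\Phi(\operatorname{dom}\Phi)+K$ exactly one of the following holds:*

*(i) $F(x)\leqq_K d$ for some $x\in X$;*

*(ii) $(DVG_S)$ has a feasible point whose value $d'$ satisfies $d\leq_K d'$.*

**Proof.** By Lemma 1(b) the two statements exclude each other. Assume that (i) fails. Replacing $\Phi$ by $\Phi-d$, we may take $d=0$. Then $(0,0)\notin G$, while $p_0=(y_0,0)\in G$ for some $y_0\in Y$. The functional $\ell_0(y,z)=\langle v_0^*,z\rangle-\langle y_0^*,y\rangle$ is bounded below on $G$. Fix $b>0$ with $\ell_0\geq-b$ on $G$ and $\ell_0(p_0)\leq b$.

*Step 1: a sublinear function that is bounded away from zero on $G$.* We claim that
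$$\varepsilon:=\tfrac13\inf\{\|y\|+q(z):(y,z)\in G\}>0 .$$
Otherwise there are $y_n\in Y$ and $k_n\in K$ with $(y_n,k_n)\in G$ and $\|y_n\|+\|k_n\|\leq2^{-n}$. Apply lower completeness to $(y_n,\sum_{j\geq n}k_j)\in G$. Since $K$ is closed, we obtain $(0,z)\in G$ with $z\leqq_K0$. Hence $(0,0)\in G$, a contradiction.

Put $N=\|y_0\|/\varepsilon\geq3$ and choose $\delta>0$ so small that
$$\delta b\leq\varepsilon\quad\text{and}\quad(1+\delta\|v_0^*\|)\Big(\varepsilon-\frac{\varepsilon}{N}+2\delta b\Big)<\varepsilon. \tag{1}$$
The function
$$\psi(y,z)=\|y\|+q(z)+\delta\ell_0(y,z)$$
is continuous, sublinear and increasing in $z$. Moreover $\psi\geq2\varepsilon$ on $G$.

*Step 2: a maximal point of the cone over $G$.* On the convex set $\widehat G=\{(sp,s):p\in G,\ s>0\}$ define the preorder
$$(w,s)\preceq(w',s')\iff s\leq s'\ \text{ and }\ \psi(w'-w)\leq\varepsilon(s'-s).$$
Let $\mathcal M$ be the set of all $(w,s)\in\widehat G$ with $(p_0,1)\preceq(w,s)$. On $\mathcal M$ we have
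$$2\varepsilon s\leq\psi(w)\leq\psi(p_0)+\varepsilon(s-1)\leq\|y_0\|+\varepsilon s,$$
so $1\leq s\leq N$. Hence $\Lambda(w,s)=\varepsilon s-\delta\ell_0(w)$ is bounded above on $\mathcal M$ by $2\varepsilon N$. It is increasing, because $((y,z),s)\preceq((y',z'),s')$ implies
$$\|y'-y\|+q(z'-z)\leq\Lambda((y',z'),s')-\Lambda((y,z),s). \tag{2}$$

Let $(w_n,s_n)_{n\geq 1}$ be an increasing sequence in $\mathcal M$, with $w_n=(y_n,z_n)$. Then $s_n$ increases to some $s\leq N$. By (2), $y_n$ converges to some $y$, and there are $k_n\in K$ with $z_{n+1}-z_n\leqq_K k_n$ and $\sum_n\|k_n\|<\infty$. The sequence $z_n'=z_n+\sum_{j\geq n}k_j$ is decreasing, and $z_n'-z_n\to0$. Taking a convex combination of $w_n/s_n$ and $p_0$, and adding an element of $\{0\}\times K$, we see that
$$\frac1s\big(y_n+(s-s_n)y_0,\ z_n'\big)\in G .$$
Lower completeness gives a $z$ with $(y,z)/s\in G$ and $z\leqq_K z_n'$ for all $n$. For $n\geq m$,
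$$\psi((y,z)-w_m)\leq\psi(w_n-w_m)+\psi(y-y_n,z_n'-z_n)\leq\varepsilon(s-s_m)+\psi(y-y_n,z_n'-z_n).$$
Letting $n\to\infty$ shows that $((y,z),s)$ is an upper bound of the sequence. By the Brézis-Browder principle there is a $(\bar w,\bar s)\in\mathcal M$ such that $\Lambda$ is constant on the set of its successors.

*Step 3: a strictly positive supporting functional.* Consider the open convex set
$$O=\{(w,s):s>0,\ \psi(w)<\varepsilon s\}.$$
Since $\Lambda>0$ on $O$, the set $(\bar w,\bar s)+O$ does not meet $\widehat G$. Separate the two sets by a continuous linear functional $L(w,s)=\ell(w)-\theta s$, with $L<\inf_{\widehat G}L$ on $(\bar w,\bar s)+O$. The point $(\bar w,\bar s)$ lies in $\widehat G$ and in the closure of the open set, and $\widehat G$ is invariant under positive scalars. Therefore
$$\inf_{\widehat G}L=L(\bar w,\bar s)=0\quad\text{and}\quad L<0\text{ on }O .$$
As $(0,1)\in O$, we have $\theta>0$, and we normalize $\theta=\varepsilon$. Then $\ell$ attains its minimum $\varepsilon$ on $G$ at $(\bar y,\bar z)=\bar w/\bar s$, and $\ell\leq\max\{\psi,0\}$ everywhere.

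Write $\ell(y,z)=\langle v^*,z\rangle-\langle y^*,y\rangle$. The nonzero functional $\ell$ is nonpositive on the open set $\{\psi<0\}$, hence negative there. This set contains $(0,-k)$ for every $k\in K\setminus\{0\}$. Thus $v^*\in K^{*0}$. Moreover
$$\langle v^*,k\rangle\leq\psi(0,k)\leq(1+\delta\|v_0^*\|)\|k\|\qquad\forall k\in K. \tag{3}$$

*Step 4: the direction.* From $(p_0,1)\preceq(\bar w,\bar s)$ we get
$$\bar s\,q(\bar z)\leq\varepsilon(\bar s-1)+\delta\ell_0(p_0)-\delta\ell_0(\bar w)\leq\varepsilon(\bar s-1)+\delta b(1+\bar s).$$
Hence $q(\bar z)\leq\varepsilon-\varepsilon/N+2\delta b$. By (1) and (3) there is a $k\in K$ with $\bar z\leqq_K k$ and $\langle v^*,k\rangle<\varepsilon$. Choose $e\in K\setminus\{0\}$ with $\langle v^*,k+e\rangle=\varepsilon$, and put $r=k+e-\bar z\in K\setminus\{0\}$. Then
$$0<\langle v^*,r\rangle=\varepsilon-\langle v^*,\bar z\rangle=-\langle y^*,\bar y\rangle .$$
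By Lemma 1(a) there is a $u$ with $\Phi(u,\bar y)=\bar z$ and $(v^*,y^*,u,\bar y)\in\mathcal B^+$. The corresponding value is
$$h(v^*,y^*,u,\bar y,r)=\bar z+r=k+e\in K\setminus\{0\},$$
so (ii) holds. □

**Theorem 2.** *Let $K$ be generating and let $\Phi$ be $K$-convex and lower complete. Then converse duality holds for $(DVG_S)$. More precisely,*
$$\operatorname{Max}(DVG_S)=\operatorname{Max}(DVG_M)\subseteq\operatorname{PMin}(PVG).$$

**Proof.** Let $(v^*,y^*,u,y,r)$ be efficient for $(DVG_S)$, with value $d$. The sign constraint gives $\Phi(u,y)\leqq_K d$, and $(v^*\Phi)^*(0,y^*)$ is finite. Theorem 1 applies and its alternative (ii) is excluded. So $F(\bar x)\leqq_K d$ for some $\bar x$, and by Lemma 1(b) $d$ is a value of $(DVG_M)$.

Conversely, every value of $(DVG_M)$ is a value of $(DVG_S)$ and belongs to $\operatorname{PMin}(PVG)$. By weak duality it is maximal for both duals. □

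**Remark 1.** Suppose in addition that $\Phi(x',\cdot)$ is continuous at $0$ for some $x'\in\operatorname{dom}F$. Then $\operatorname{PMin}(PVG)\subseteq\operatorname{Max}(DVG_M)$ by the strong duality theorem [3, Theorem 4], and so
$$\operatorname{Max}(DVG_S)=\operatorname{PMin}(PVG).$$
The other regularity conditions of that theorem serve equally well.

We now fix the direction. The proof above no longer applies, since it chooses $r$ last, and the contact point has to be controlled from both sides.

**Theorem 3.** *Let $\Phi$ be $K$-convex, let $G$ be closed and let $r\in\operatorname{int}K$. Then every efficient solution to $(DVG_{W^r})$ whose weight lies in $\operatorname{int}K^*$ is realized.*

**Proof.** Let $(\bar v^*,\bar y^*,\bar u,\bar y)$ be such a solution, with value $d$. By Lemma 1(b) it suffices to rule out $(0,d)\notin G$. In that case the closed convex set
$$H=\{(y,\ z-\langle\bar y^*,y\rangle r-d):(y,z)\in G\}$$
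contains $(\bar y,0)$ but not $(0,0)$, and $\langle\bar v^*,w\rangle\geq0$ for all $(y,w)\in H$. Hence
$$\rho=\sup_{\epsilon>0}\,\inf\{\|y\|:(y,w)\in H,\ \|w\|\leq\epsilon\}$$
is positive and finite.

Choose $\kappa>0$ with $\langle\bar v^*,\cdot\rangle\geq3\kappa\|\cdot\|$ on $K$. For $0<t<\sqrt\kappa$ put
$$\psi_t(y,w)=\langle\bar v^*,w\rangle+\kappa\|w\|+t\|y\| .$$
Then $0\leq\inf_H\psi_t\leq t\rho$. Ekeland's variational principle [8] gives a point $(y_t,w_t)\in H$ with $\psi_t(y_t,w_t)\leq t\rho+t^2$ which minimizes $\psi_t(y,w)+t^2\|y-y_t\|+t^2\|w-w_t\|$ on $H$. In particular
$$\kappa\|w_t\|+t\|y_t\|\leq t\rho+t^2 .$$
As $t\downarrow0$ this gives first $w_t\to0$, hence $\liminf\|y_t\|\geq\rho$, and then $\|y_t\|\to\rho$ and $w_t/t\to0$.

By the sum rule for continuous convex functions, $(y_t,w_t)$ minimizes on $H$ a functional $\langle v_t^*,w\rangle+\langle\eta_t,y\rangle$ with
$$\|v_t^*-\bar v^*\|\leq2\kappa\quad\text{and}\quad\langle\eta_t,y_t\rangle\geq(t-t^2)\|y_t\| .$$
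Thus $v_t^*\in K^{*0}$, and $\alpha_t=\langle v_t^*,r\rangle\in(0,1+2\kappa\|r\|]$. Returning to $G$, Lemma 1(a) gives a feasible point of $(DVG_{W^r})$ with multipliers $(v_t^*/\alpha_t,\ \bar y^*-\eta_t/\alpha_t)$ and value
$$d_t=d+w_t+\frac{\langle\eta_t,y_t\rangle}{\alpha_t}\,r .$$
Since $r\in\operatorname{int}K$, we have $(d_t-d)/t\in\operatorname{int}K$ for small $t$. This contradicts efficiency. □

## 3 Converse duality for constrained vector optimization problems

Let $S\subseteq X$ be convex and let $C\subseteq Y$ be a closed convex cone. For proper functions $f:X\to V^\bullet$ and $g:X\to Y^\bullet$ consider
$$(PVC)\qquad\operatorname*{Min}_{x\in\mathcal A}f(x),\qquad\mathcal A=\{x\in S:g(x)\in-C\},$$
where $\mathcal A\cap\operatorname{dom}f\neq\emptyset$. The Lagrange perturbation function takes the value $f(x)$ at $(x,y)$ if $x\in S$ and $g(x)\in y-C$, and the value $\infty_K$ otherwise.

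Write $\lambda=-y^*$ and eliminate $y$ as in [3, Section 4]. The set $\mathcal B$ becomes the set of those $(v^*,\lambda,u)\in K^{*0}\times C^*\times S$ for which
$$0\in\partial\big((v^*f)+(\lambda g)+\delta_S\big)(u), \tag{4}$$
that is, $u$ minimizes the Lagrangian on $S$. The sign constraint and the Wolfe objective become
$$\langle\lambda,g(u)\rangle\geq0\qquad\text{and}\qquad f(u)+\frac{\langle\lambda,g(u)\rangle}{\langle v^*,r\rangle}\,r .$$
We denote the resulting duals by $(DVC^L_W)$, $(DVC^L_{W^r})$, $(DVC^L_{MW})$ and $(DVC^L_S)$. The first three are the Wolfe and Mond-Weir duals of Lagrange type of [3].

When $X$ is a Banach space there are also signed duals $(DVC^F_S)$ and $(DVC^{FL}_S)$. The first comes from the Fenchel perturbation, equal to $f(x+x')$ for $x\in\mathcal A$. The second comes from the Fenchel-Lagrange perturbation, equal to $f(x+x')$ for $x\in S$ with $g(x)\in y-C$. In [3] it is asked how the maximal sets of such duals compare. For the signed duals we have the following answer.

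**Corollary 1.** *Let $X$ be a Banach space, $K$ generating and $S$ weakly compact. Let $f$ be $K$-convex and $K$-epi-closed, and let $g$ be $C$-convex and $C$-epi-closed. Then converse duality holds for the three signed duals, and*
$$\operatorname{Max}(DVC^{FL}_S)\subseteq\operatorname{Max}(DVC^L_S)\cap\operatorname{Max}(DVC^F_S).$$

**Proof.** The three perturbation functions satisfy Proposition 1(i). By Theorem 2 the maximal sets are the sets of values of the corresponding duals $(DVG_M)$. For these sets the inclusion is [3, Theorem 19(a),(b)]. □

For differentiable data the convexity of $f$ and $g$ can be dropped. Let $(DVC^\nabla_S)$ be the dual obtained from $(DVC^L_S)$ on replacing (4) by
$$0\in\nabla\big((v^*f)+(\lambda g)\big)(u)+N_S(u).$$

**Theorem 4.** *Let $X$ be normed, $K$ generating, and let $f:X\to V$ and $g:X\to Y$ be continuous and Gâteaux differentiable. Assume that for some $v_0^*\in K^{*0}$ the sets $\{x\in S:(v_0^*f)(x)\leq t\}$, $t\in\mathbb R$, are compact. If $(\bar v^*,\bar\lambda,\bar u,\bar r)$ is efficient for $(DVC^\nabla_S)$, with value $d$, then $f(\bar x)\leqq_K d$ for some $\bar x\in\mathcal A$.*

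*If moreover $\bar u$ minimizes $(\bar v^*f)+(\bar\lambda g)$ on $S$, for instance because this function is pseudoconvex, then $f(\bar x)=d$ and $\bar x$ is properly efficient.*

**Proof.** The set $T=\{x\in S:f(x)\leqq_K d\}$ is compact and contains $\bar u$. Put $\pi(y)=\operatorname{dist}(y,-C)$ and suppose, for a contradiction, that $\rho=\min_{x\in T}\pi(g(x))>0$. Let $u_n$ minimize on $S$ the function
$$\pi(g(x))+n\,q(f(x)-d)+\tfrac1n(v_0^*f)(x).$$
Such a point exists by the compactness assumption. As $(v_0^*f)$ is bounded below on $S$,
$$\pi(g(u_n))+n\,q(f(u_n)-d)\leq\rho+O(1/n).$$
Hence $q(f(u_n)-d)\to0$. Since $\langle v_0^*,\cdot\rangle\leq\|v_0^*\|q$, the points $u_n$ stay in a compact subset of $S$, and their cluster points lie in $T$. It follows that $\pi(g(u_n))\to\rho$ and $n\,q(f(u_n)-d)\to0$.

The functions $\pi$ and $q$ are convex and Lipschitz. So $u_n$ also minimizes on $S$ the convex function obtained by linearizing $f$ and $g$ at $u_n$. Convex subdifferential calculus yields $\lambda_n\in\partial\pi(g(u_n))$ and $p_n\in\partial q(f(u_n)-d)$ such that, with $v_n^*=np_n+v_0^*/n$,
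$$0\in\nabla\big((v_n^*f)+(\lambda_ng)\big)(u_n)+N_S(u_n).$$
By sublinearity, $\lambda_n\in C^*$ and $\langle\lambda_n,g(u_n)\rangle=\pi(g(u_n))\to\rho$. Likewise $p_n\in K^*$, $p_n\leq q$ and $\langle p_n,f(u_n)-d\rangle\geq0$. In particular $v_n^*\in K^{*0}$.

Choose $k_n\in K$ with $f(u_n)-d\leqq_K k_n$ and $n\|k_n\|\to0$. Then
$$\langle v_n^*,d+k_n-f(u_n)\rangle\leq n\|k_n\|+O(1/n)\to0 .$$
For large $n$ there is therefore an $e\in K\setminus\{0\}$ such that $r=d+k_n+e-f(u_n)\in K\setminus\{0\}$ satisfies $\langle v_n^*,r\rangle=\langle\lambda_n,g(u_n)\rangle$. The point $(v_n^*,\lambda_n,u_n,r)$ is feasible with value $d+k_n+e$, which contradicts efficiency.

Thus $T\cap\mathcal A\neq\emptyset$. The last assertion follows from Lemma 1(b), which uses no convexity. □

In Theorem 2 lower completeness cannot be replaced by the closedness of $G$, even in a Hilbert lattice.

**Example 1.** Let $V=\ell^2$, indexed by $n\geq0$ and ordered coordinatewise, $X=\mathbb R^2\times V$, $Y=\mathbb R$ and $C=\mathbb R_+$. Put
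$$S=\{(x_1,x_2,z):x_1^2\leq x_2\leq4,\ z_0\geq x_2,\ z_n\geq-x_2\ \ \forall n\geq1\},$$
$f(x_1,x_2,z)=z$ and $g(x_1,x_2,z)=1-x_1$. The Slater condition holds, and $G$ is closed because $(x_1,x_2)$ ranges over a compact set.

At a minimizer of a Lagrangian with strictly positive weight we have $z_n=-x_2$ for all $n\geq1$. Since $z\in\ell^2$, the minimizer is the origin. Comparison with the points $(t,t^2,(t^2,0,0,\dots))$ then gives $\lambda=0$. For $v^*=(2^{-n})_{n\geq0}$ and $\lambda=0$ the origin is indeed a minimizer. So $0$ is the only value of $(DVC^L_S)$, whereas $z_0\geq1$ on $\mathcal A$.

**Remark 2.** The dual solutions cannot be required to be properly efficient, as had been claimed in the literature discussed in [3, Remark 13]. Take $S=X=\mathbb R$, $K=\mathbb R^2_+$, $C=\mathbb R_+$, $f(x)=(e^x,e^{-x})$ and $g\equiv-1$. Every $x$ is properly efficient. The set of values of each of the four duals of Lagrange type lies between $f(\mathbb R)$ and $f(\mathbb R)-K$, so its maximal set is $f(\mathbb R)$. No point $f(\bar x)$ is properly maximal in the sense of Geoffrion or of linear scalarization, because $(e^x-e^{\bar x})/(e^{-\bar x}-e^{-x})\to\infty$ as $x\to\infty$.

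## 4 The ordering cones for which converse duality holds

We show that the assumptions on $K$ in Theorems 2 and 3 are necessary. Call $(PVC)$ *elementary* if

- $X$ is a Banach space and $S$ is norm compact and convex;
- $f:X\to V$ is continuous and linear;
- $Y=\mathbb R$, $C=\mathbb R_+$, and $g$ is continuous, affine and negative somewhere on $S$.

The Lagrange perturbation function of such a problem is $K$-convex and lower complete, and its image set is closed. The problem has properly efficient solutions and strong duality holds.

In each of the four examples below we exhibit an elementary problem and an efficient dual solution whose value lies outside $f(\mathcal A)+K$. Throughout, $\bar v^*\in K^{*0}$ is given.

**Example 2** ($K$ is not generating). Choose $e\notin K-K$ with $\langle\bar v^*,e\rangle\geq0$, and put
$$S=\{x\in\mathbb R^2:x_1^2\leq x_2\leq4\},\qquad f(x)=x_2e,\qquad g(x)=1-x_1 .$$
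The triple $(\bar v^*,0,0)$, with any direction, is feasible for $(DVC^L_S)$ and has value $0$.

Suppose that a feasible point $(v^*,\lambda,u,r)$ has its value in $K$. Then $u_2e\in K-K$, so $u=0$. The minimality of the Lagrangian at $0$ along the curve $(t,t^2)$ gives $\lambda=0$, so the value is $0$. Hence $0$ is a maximal value. On $\mathcal A$ we have $x_2\geq1$, and therefore $0\notin f(\mathcal A)+K$.

**Example 3** ($r\in K\setminus\{0\}$ is not an interior point). Let $\langle\bar v^*,r\rangle=1$. First, $V\neq\bigcup_{n\geq1}(nr-K)$. Otherwise Baire's theorem would give an interior point $k$ of $K$, and $k\leqq_K nr$ for some $n$ would imply $r\in\operatorname{int}K$. So there is an $e\in V$ with $e+tr\notin K$ for all $t\in\mathbb R$. Adding a multiple of $r$, we may assume $\langle\bar v^*,e\rangle>0$. Put
$$S=\{x\in\mathbb R^2:x_1^2\leq x_2\leq1\},\qquad f(x)=x_1r+x_2e,\qquad g(x)=-x_1-1 .$$
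The point $(\bar v^*,1,0,r)$ is feasible for $(DVC^L_W)$ and has value $-r$.

Let $(v^*,\lambda,u,r')$ be feasible, with a value $d'$ such that $-r\leqq_K d'$. Since $g\leq0$ on $S$, we have $d'\leqq_K f(u)$, hence $u_2e+(u_1+1)r\in K$. This forces $u=0$. Minimality along $(t,t^2)$ gives $\lambda=\langle v^*,r\rangle$. Thus $\langle v^*,d'+r\rangle=0$ and $d'=-r$.

So our point is efficient for $(DVC^L_W)$, and a fortiori $(\bar v^*,1,0)$ is efficient for $(DVC^L_{W^r})$. Finally, $(\bar v^*f)>-1$ on $S$, so $-r\notin f(\mathcal A)+K$.

**Example 4** ($K$ is normal and $\bar v^*\notin\operatorname{int}K^*$). Let $r\in K$ with $\langle\bar v^*,r\rangle=1$. The order interval between $0$ and $r$ is bounded, and $\bar v^*$ takes arbitrarily small values on unit vectors of $K$. Hence there is a bounded sequence $(k_n)_{n\geq0}$ in $K$ with
$$r-k_n\notin K\quad\text{and}\quad\langle\bar v^*,k_n\rangle\leq4^{-n}/20 .$$
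Put
$$a_n=\sum_{j\geq n}2^{-j}k_j,\qquad\beta_n=\frac{8^{-n}}{10},\qquad t_n=2^{1-n},$$
so that $\langle\bar v^*,a_n\rangle<\beta_n$. In $X=\mathbb R\times V$ the points $p_n=(t_n,\beta_nr-a_n)$ tend to $0$. Therefore
$$S=\Big\{\sum_{n\geq0}\mu_np_n:\ \mu_n\geq0,\ \sum_{n\geq0}\mu_n\leq1\Big\}$$
is compact and convex. Let $f(t,z)=z$ and $g(t,z)=1-t$, and note that $g(p_0)=-1$. We have $(\bar v^*f)>0$ on $S\setminus\{0\}$ and $g(0)=1$. So $(\bar v^*,0,0)$ is feasible for $(DVC^L_{W^r})$ with value $0$, and $0\notin f(\mathcal A)+K$.

To prove efficiency, let $(v^*,\lambda,u)$ be feasible with value $d'\in K$. If $\lambda=0$, then $\langle v^*,d'\rangle\leq0$ and $d'=0$. Suppose that $\lambda>0$. The Lagrangian at $p_n$ exceeds its value at $0$ by
$$c_n=\beta_n-\langle v^*,a_n\rangle-\lambda t_n .$$
These numbers tend to $0$ and are eventually negative. Hence $u=\sum_{n=0}^m\mu_np_n$, where the $\mu_n\geq0$ sum to $1$ and $m$ is an index at which $(c_n)$ is minimal. Let $M=\max_{n\leq m}2^{-n}\mu_n$, attained at the index $i$. From $d'\in K$ we get
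$$Mk_i\leqq_K\sum_{n=0}^m\mu_na_n\leqq_K\Big(\sum_{n=0}^m\mu_n\beta_n+\lambda g(u)\Big)r. \tag{5}$$
Here $\sum_n\mu_n\beta_n\leq\frac M{10}\sum_n4^{-n}\leq\frac{2M}{15}$.

If $m=0$, then $\lambda g(u)<0$. If $m\geq1$, then $c_m\leq c_{m-1}$ and $a_m\leqq_K a_{m-1}$ give $\lambda(t_{m-1}-t_m)\leq\beta_{m-1}$, that is, $\lambda\leq4^{1-m}/10$. Since $1=\sum_n\mu_n\leq2^{m+1}M$ and $g(u)\leq1$, we obtain
$$\lambda g(u)\leq2^{3-m}M/10\leq2M/5 .$$
In both cases (5) yields $k_i\leqq_K r$, a contradiction.

**Example 5** ($\dim V\geq2$). Choose $e\neq0$ with $\langle\bar v^*,e\rangle=0$, so that $e\notin K\cup(-K)$. Put $S=[-1,1]$, $f(x)=xe$ and $g(x)=x$. The point $(\bar v^*,0,1)$ is feasible for $(DVC^L_{MW})$, with value $e$. It is efficient, because distinct values of $f$ are incomparable. For the same reason $e\notin f([-1,0])+K$.

We can now state the characterizations. In the general statements $X$, $Y$ and $\Phi$ are arbitrary within our framework, while $V$ and $K$ are fixed.

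**Theorem 5.** *The following statements are equivalent:*

*(i) $K$ is generating;*

*(ii) converse duality holds for $(DVG_S)$ whenever $\Phi$ is $K$-convex and lower complete;*

*(iii) converse duality holds for $(DVC^L_S)$ for every elementary problem.*

**Proof.** Theorem 2 gives (i)⇒(ii), and (iii) is a special case of (ii). Example 2 gives (iii)⇒(i). □

**Theorem 6.** *Let $K$ be normal, and let $r\in K$ and $\bar v^*\in K^{*0}$ satisfy $\langle\bar v^*,r\rangle=1$. The following statements are equivalent:*

*(i) $r\in\operatorname{int}K$ and $\bar v^*\in\operatorname{int}K^*$;*

*(ii) whenever $\Phi$ is $K$-convex and $G$ is closed, every efficient solution to $(DVG_{W^r})$ with weight $\bar v^*$ is realized;*

*(iii) for every elementary problem, every efficient solution to $(DVC^L_{W^r})$ with weight $\bar v^*$ is realized.*

**Proof.** Theorem 3 gives (i)⇒(ii), and (iii) is a special case of (ii). Examples 3 and 4 give (iii)⇒(i). □

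**Corollary 2.** *Let $K$ be normal and $r\in K\setminus\{0\}$. Converse duality holds for $(DVG_{W^r})$, for all $K$-convex $\Phi$ with closed image set, if and only if $V$ is reflexive, $r\in\operatorname{int}K$ and $\operatorname{int}K^*\neq\emptyset$. If $K$ is the positive cone of an infinite-dimensional Banach lattice, the statements of Theorem 6 fail for every pair $(\bar v^*,r)$.*

**Proof.** By Theorem 6 the property in question means that $r\in\operatorname{int}K$ and $K^{*0}=\operatorname{int}K^*$. By [6, Proposition 4.4] this equality implies that the intersection of $K$ with the closed unit ball is weakly compact. That set has interior points, so $V$ is reflexive.

Conversely, let $V$ be reflexive and $w^*\in\operatorname{int}K^*$. The base $\{k\in K:\langle w^*,k\rangle=1\}$ is weakly compact. Every $v^*\in K^{*0}$ has a positive minimum on it and therefore lies in $\operatorname{int}K^*$.

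An infinite-dimensional Banach lattice contains a disjoint sequence of positive unit vectors $k_n$. If $r\in\operatorname{int}K$, there is a $c>0$ with $k_n\leqq_K cr$ for all $n$. By disjointness $k_1+\dots+k_n\leqq_K cr$. Hence $\langle\bar v^*,k_n\rangle\to0$, and $\bar v^*\notin\operatorname{int}K^*$. □

**Theorem 7.** *If $\dim V\geq2$, there are elementary problems for which converse duality fails for $(DVC^L_W)$ and for $(DVC^L_{MW})$, respectively.*

**Proof.** The set $K\setminus\{0\}$ is a nonempty, relatively closed, proper subset of the connected set $V\setminus\{0\}$. It is therefore not open, and Example 3 applies. The second assertion is Example 5. □

**Remark 3.** None of the three ingredients of the signed dual can be omitted. Example 3 shows this for the sign constraint and Example 5 for the correction term in the objective. Example 4 shows it for the variable direction, since the efficient solution constructed there satisfies the sign constraint.

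## 5 Conclusions and further challenges

Whether solving a Wolfe type vector dual solves a convex primal problem is decided by the order of the image space. For normal cones the classical dual requires interior points of both $K$ and $K^*$, which excludes every infinite-dimensional Banach lattice. Letting the direction vary does not help by itself. Together with the Mond-Weir sign constraint it yields converse duality for all convex lower complete problems precisely when $K$ is generating. Under a regularity condition, the maximal values of the signed dual are then exactly the properly minimal values of the primal problem.

Several questions remain. Our proofs use the norm completeness of $Y$ and $V$, whereas the duals of [3] are defined in arbitrary separated locally convex spaces, and we do not know the exact condition on $K$ in that generality. Normality enters Theorem 6 only through Example 4, and the classification for a fixed direction and a cone that is not normal is left open. Finally, it would be interesting to extend Theorem 4 to nonconvex problems in which compactness is replaced by a condition of Palais-Smale type.
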